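\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{{\rm TV}}

\begin{document}

\title{Cutoff, Entropy and Spectrum of Markov Sources\\ Drawn from the Dirichlet Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian entropy estimators draw a Markov chain from a Dirichlet distribution and evaluate its entropy rate, by simulation when the memory is long. We determine the behaviour of a chain of order $D\to\infty$ on $m$ symbols whose transition vectors are independent and Dirichlet$(\alpha,\ldots,\alpha)$. Its entropy rate is asymptotically normal around an explicit constant $h$, with fluctuations of order $m^{-D/2}$. A typical initial context is forgotten abruptly at time $D\log m/h$, with a Gaussian profile of width $\sqrt D$. The worst context is also forgotten abruptly, but later by an explicit multiple of $D/\log D$. Outside the disc of radius $\sqrt{(\alpha+1)/(m\alpha+1)}$ we identify the entire limiting spectrum: every nontrivial eigenvalue there comes from a short periodic orbit. Earlier results of this kind for sparse random chains rely on a randomly wired transition graph. Here the graph is deterministic, is not an expander, and carries transition probabilities arbitrarily close to one.
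\end{abstract}

\begin{IEEEkeywords}
Entropy rate, Bayesian context trees, Dirichlet prior, cutoff, spectral gap, de Bruijn graph
\end{IEEEkeywords}

\section{Introduction}

A Bayesian estimate of the entropy rate of a time series starts from a prior on Markov sources. In the method of Papageorgiou and Kontoyiannis~\cite{PK}, which builds on Bayesian Context Trees~\cite{BCT}, one samples a context tree with a Dirichlet transition vector at each leaf, and computes the entropy rate of the resulting chain. The theory in~\cite{PK,K} keeps the maximal depth $D$ fixed and lets the sample size grow.

Two questions are left open when $D$ is large. The first is computational. If the stationary distribution is too expensive to find, \cite{PK} proposes to simulate the sampled chain for a sufficiently long time, but no bound on this time is given. A chain of order $D$ can take exponentially long in $D$ to mix, even if its transition probabilities are bounded away from zero. The second question is statistical. The prior induced on the entropy rate is obtained in~\cite{PK} only by simulation, although for memoryless sources on large alphabets such induced priors are known to dominate the inference~\cite{NSB}. We answer both questions for the largest model, the complete tree of depth $D$. This is also the usual Bayesian model for a chain of order $D$~\cite{SCH}.

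The first contribution is the mixing time. For every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:intro}
t_{\rm mix}(\varepsilon)=\frac{D\log m}{h}+(1+o_p(1))\frac{D\log m}{(m-1)\alpha\log D},
\end{equation}
where $h$ is the mean entropy of one transition vector. For typical initial contexts the second term disappears, and the distance to equilibrium follows a Gaussian profile. All logarithms are natural.

The second contribution is a central limit theorem for the induced prior on the entropy rate, with an explicit variance.

The third contribution is a description of the spectrum, in the spirit of Friedman's theorem for random regular graphs~\cite{F}. Up to $o(1)$, the eigenvalues lie in a disc whose radius is the root mean square $\ell^2$ norm of a row. The exceptions are tight in number, and we locate all of them. The main new step is a linear programming duality that controls paths which use the same transitions many times.

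Finally, we deduce that $O(D/\varepsilon^2)$ simulation steps give accuracy $\varepsilon$ from every initial context. We also show that, with a hyperprior on $\alpha$, the entropy rate is learned from $m^{D/2+o(D)}$ observations and not from fewer.

\section{Background: Random Markov Chains}

\noindent{\bf Induced priors on entropy. }
For a single Dirichlet vector, the moments of the entropy were computed by Wolpert and Wolf~\cite{WW}. Nemenman, Shafee and Bialek~\cite{NSB} observed that this entropy concentrates on large alphabets, and proposed a hyperprior on $\alpha$. For a Markov source the row entropies are weighted by the stationary distribution, which depends on all the rows, so these computations do not give the law of the entropy rate.

\medskip\noindent{\bf Cutoff. }
Bordenave, Caputo and Salez proved cutoff with a Gaussian profile on sparse random digraphs~\cite{BCS1}. They also proved cutoff at the \emph{entropic time} for sparse stochastic matrices whose rows are permuted independently at random~\cite{BCS2}. The entropic time and the truncation of paths by their probability are taken from these works. Their arguments use the random wiring. A chain of order $D$ lives on the de Bruijn graph, which is deterministic and whose local limit is a Cayley graph of the amenable lamplighter group~\cite{GLN}.

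\medskip\noindent{\bf Spectral gap. }
Following Bordenave's proof~\cite{B} of Friedman's theorem, Coste~\cite{C} and Bordenave, Qiu and Zhang~\cite{BQZ} bounded the second eigenvalue of sparse, randomly wired chains. Their bounds are the maximum of an $\ell^2$ term and a term governed by the largest transition probabilities. For Dirichlet rows, a term of the second kind equals one. We also use a moment method over long paths, and obtain the $\ell^2$ term alone once short cycles are accounted for.

\section{The Dirichlet Prior on the Complete Tree}

Fix $A=\{0,\ldots,m-1\}$ with $m\geq2$, and fix $\alpha>0$. The choice in~\cite{PK} is $\alpha=1/2$. The \emph{states} are the $N=m^D$ words $s\in A^D$. The \emph{rows} $\theta_s$ are independent ${\rm Dir}(\alpha,\ldots,\alpha)$ vectors. From $s$, the chain appends a symbol drawn from $\theta_s$ and deletes the oldest symbol. We write $P$ for its transition matrix, $\pi$ for its stationary distribution, and $u$ for the uniform distribution on $A^D$. The entropy rate is
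\[
\bar H=\sum_s\pi(s)H(\theta_s).
\]

A \emph{path} $X_0,\ldots,X_t$ is identified with its string of $D+t$ symbols, at times $-D+1,\ldots,t$. Its \emph{weight} is the product of its transition probabilities. A \emph{cycle} $c$ is a closed path through $|c|$ distinct states, taken up to rotation, and $\theta(c)$ is its weight. All limits are as $D\to\infty$.

\medskip\noindent{\bf Constants. }
With $\psi$ the digamma function, let
\[
h=\psi(m\alpha+1)-\psi(\alpha+1),\qquad v^2=\psi'(\alpha+1)-\psi'(m\alpha+1),\qquad \kappa=(m-1)\alpha,
\]
\[
\rho^2=\frac{\alpha+1}{m\alpha+1},\qquad \omega=\frac{1-1/m}{1-\rho^2}=1+\frac1{m\alpha},\qquad
t_*=\frac{\log N}{h},\qquad k_*=\frac{\log N}{\kappa\log D}.
\]
Here $h=\E H(\theta_s)\in(0,\log m)$ and $\rho^2=\E\|\theta_s\|_2^2\in(1/m,1)$. In the proofs we also use
\[
\omega_n=\omega-(\omega-1)\rho^{2n},\quad k_0=\lceil3k_*\rceil,\quad \ell=\lceil2D/3\rceil,\quad g=D-\ell,\quad r=\lfloor D^{1/4}\rfloor.
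\]

\medskip\noindent{\bf Averaging over the rows. }
Consider one or more runs of the same chain, independent given $\theta$. The usual P\'olya urn description~\cite{ST} gives the following facts when $\theta$ is averaged out.

1) On the first departure from a state, the new symbol is uniform.

2) On the second departure, the earlier symbol is repeated with probability $\rho^2$. Each other symbol has probability $(1-\rho^2)/(m-1)<\rho^2$.

3) Given the paths, the rows are independent and Dirichlet. If a row was used once, the transition taken has a ${\rm Beta}(\alpha+1,\kappa)$ weight, whose negative logarithm has mean $h$ and variance $v^2$.

\medskip\noindent{\bf Marked states and simple paths. }
A state $z$ is \emph{marked} if its suffix of length $k_0$ occurs only once in $z$. All but a fraction $Dm^{-k_0}$ of the states are marked. A path is \emph{simple} if no word of length $\ell$ ending at a time $i\geq0$ occurs earlier in its string. A simple path has distinct states.

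We will repeatedly use the following \emph{copy bound}. Consider one or two random strings in which the symbols at different times are independent. Suppose each symbol is either uniform or belongs to an initial context equal to a fixed marked state $z$. Take two words of length $l\in\{\ell,D\}$ that end at different times, the later of which is nonnegative. Then they agree with probability at most $m^{k_0-l}$, and at most $m^{-l}$ if all symbols are uniform.

To see this, expose the symbols forwards or backwards in time, so that each uniform symbol of either chosen word costs a factor $1/m$. If neither word has more than $l-k_0$ uniform symbols, then both belong to strings starting with $z$, and the later word contains the last $k_0$ symbols of $z$. Agreement would then repeat this suffix inside $z$.

\begin{lemma}\label{lem:one}
Let $t\leq D^3$. A run of length $t$ started from $u$ fails to be simple with probability at most $D^7m^{-\ell}$. From a marked state $z$, this probability is at most $D^7m^{k_0-\ell}$.

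Further, let $w$ be a suffix of $z$ of length $k\leq k_0$, and let $V$ be a set of at most $D^9$ states, none containing $w$. Whatever the rows on $V$ are, a run from $z$ or from $u$ is simple and avoids $V$ with probability $1-o(1)$, uniformly in $z$ and $V$.
\end{lemma}

\begin{proof}
Until the first repeated word or the first visit to $V$, the new symbols are uniform. The first two claims follow from the copy bound. From $z$, the states up to time $D-k$ contain $w$, and each later state lies in $V$ with probability at most $|V|m^{k-D}$ for a uniform string. From $u$, this bound holds at all times.
\end{proof}

The next lemma finds the probability that two runs end together, up to an error $o(1/N)$.

\begin{lemma}\label{lem:two}
Let $X,X'$ be runs of lengths $t$ and $t'$, independent given $\theta$, where $t'\leq t\leq D^3$. Assume one of the following:

(a) both start from $u$, independently;

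(b) $t=t'\geq D+3r$, $X$ starts from a marked state and $X'$ from $u$;

(c) $t=t'\geq D+3r$, and both start from the same marked state.

\noindent Let $\mathcal E$ be the event that both paths are simple, that they end at the same state, and, in case (c), that they are not identical. Then, uniformly,
\[
N\,\PP(\mathcal E)=\omega_{t'}+o(1).
\]
The part of $\mathcal E$ on which the paths share more than $2r+2$ states has probability $o(1/N)$.
\end{lemma}

\begin{proof}
Index $X'$ by the times $t-t',\ldots,t$, and generate $X$ first. In case (c), let $I$ be the number of initial steps that the paths take together. Let $J$ be the first time (after $I$, in case (c)) at which $X'$ is at a state of $X$.

On simple paths, the law of $X$ together with $X'$ up to time $J$ agrees with the following \emph{reference law}. In cases (a) and (b), all new symbols are independent and uniform. In case (c), $I$ equals $i$ with probability $(1-\rho^2)\rho^{2i}$. The paths write $I$ common uniform symbols, then a uniform pair of distinct symbols, and then independent uniform symbols.

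Under the reference law, given $I$ and for $j>I$ where relevant, the event $X'_j=X_j$ has probability at most $1/N$. By the copy bound, $X'_j=X_i$ has probability at most $m^{k_0}/N$ for $i\neq j$.

Suppose first that $J\leq t-g$. After time $J$ the path $X'$ must write $g$ prescribed symbols. As long as it remains simple, each has conditional probability at most $\rho^2$. Since $k_0=o(D)$, this part of $\mathcal E$ has probability at most
\begin{equation}\label{eq:early}
(t+1)^2m^{k_0}\rho^{2g}/N\leq e^{-\delta D}/N
\end{equation}
for some $\delta>0$ and all large $D$.

Suppose next that $J=j>t-g$. As $X'_t=X_t$, the states $X'_j$ and $X_j$ have the same last $\ell$ symbols. Since $X$ is simple and contains $X'_j$, we get $X'_j=X_j$. The path $X'$ then follows $X$ to the end, which has probability $\rho^{2(t-j)}$. Hence the cases $t-j>r$ or $I>r$ contribute $O(\rho^{2r}/N)$. In all remaining cases the paths share at most $2r+2$ states.

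For these remaining $j$ and $I$, the reference probability of
\[
\{X'_j=X_j,\ X'_{j-1}\neq X_{j-1}\}
\]
is $(1-1/m)/N$. If $j=t-t'$, the second condition is dropped and the probability is $1/N$. Condition on this event and let $X'$ follow $X$ after time $j$. The copy bound still applies, and each further equality $X'_i=X_i$ before time $j$ still has probability at most $1/N$. So with probability $1-o(1)$ both paths are simple and $J=j$. Summing over $j$ gives
\[
N\PP(\mathcal E)=(1-1/m)\sum_{i<t'}\rho^{2i}+\rho^{2t'}+o(1)=\omega_{t'}+o(1).\qedhere
\]
\end{proof}

Let $b_t(y)$ be the probability, given $\theta$, that a run of length $t$ from $u$ is simple and ends at $y$. The two lemmas give, for $t'\leq t\leq D^3$,
\begin{equation}\label{eq:b}
\E\|uP^t-b_t\|_1\leq D^7m^{-\ell},\qquad
N\E\langle b_t,b_{t'}\rangle=\omega_{t'}+o(1).
\end{equation}

The last lemma of this section explains the scale $k_*$.

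\begin{lemma}\label{lem:weight}
Fix $\eta\in(0,1)$ and let $k=\lceil(1+2\eta)k_*\rceil$. The event $\mathcal W$ that every path of $k$ steps has weight at most $D^{-20}$ has probability tending to one.
\end{lemma}

\begin{proof}
There are at most $m^l$ cycles of length $l$, each with $\E\theta(c)^2=(\rho^2/m)^l$. For $\lambda>\rho$ this gives
\begin{equation}\label{eq:cycles}
\PP\big(\theta(c)>\lambda^{|c|}\text{ for some $c$ with }|c|>L\big)\leq\sum_{l>L}(\rho/\lambda)^{2l}.
\end{equation}
The boundedly many shorter cycles have weights below one, with laws that do not depend on $D$. So with probability tending to one, $\theta(c)\leq e^{-|c|/\sqrt D}$ for every cycle.

Erasing loops splits a path of $k$ steps into cycles and a path with distinct states. If the cycles have total length at least $\eta k_*/2$, the claimed bound follows. Otherwise the remaining path has at least $l=\lceil(1+\eta)k_*\rceil$ steps. We have $\E\theta_s(0)^p\leq Cp^{-\kappa}$ for $p\geq1$. With $p=l/\log D$, the probability that some path of $l$ steps with distinct states has weight above $D^{-20}$ is at most
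\[
Nm^lD^{20p}(Cp^{-\kappa})^l=N^{-\eta+o(1)}.\qedhere
\]
\end{proof}

\section{The Sampled Chain}

Write $d_x(t)=\|P^t(x,\cdot)-\pi\|_{\TV}$, and let $t_{\rm mix}(\varepsilon)$ be the least $t$ with $\max_xd_x(t)\leq\varepsilon$. Let $\Phi$ be the standard normal distribution function. The first theorem describes the approach to equilibrium from a random, a typical and a worst initial context.

\begin{theorem}\label{thm:cutoff}
The following limits hold in probability.

(i) If $t\to\infty$, however slowly, then $\|uP^t-\pi\|_{\TV}\to0$.

(ii) For $\beta\in\mathbb R$ and $t=\lfloor t_*+\beta(v/h)\sqrt{t_*}\rfloor$,
\[
\frac1N\sum_x\big|d_x(t)-\Phi(-\beta)\big|\to0.
\]

(iii) For every $\varepsilon\in(0,1)$, $\ (t_{\rm mix}(\varepsilon)-t_*)/k_*\to1$.
\end{theorem}

\begin{proof}
\emph{Step 1: marked initial states.} Suppose that $t/t_*\to1$ and
\[
(th-\log N)/(v\sqrt t)\to\beta\in(-\infty,\infty].
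\]
Put $q=\Phi(\beta)$ and $F_z=\|P^t(z,\cdot)-uP^t\|_{\TV}$. We claim that, uniformly over marked $z$,
\begin{equation}\label{eq:marked}
\E\,(F_z-1+q)_+\to0.
\end{equation}

Call a path \emph{light} if its weight is at most $e^{-r}/N$. Let $a(y)$ be the total weight of the simple light paths of length $t$ from $z$ to $y$. Condition on two simple paths sharing at most $2r+2$ states. The shared rows contribute $O(r)=o(\sqrt t)$ in $L^1$ to each log-weight, and the other rows contribute i.i.d.\ terms. By the central limit theorem, one given path is light with probability $q+o(1)$, and both are light with probability $q^2+o(1)$.

Pairs of identical paths contribute at most $e^{-r}/N$ to $\|a\|_2^2$. Lemma~\ref{lem:two} applies because $h<\log m$, and gives
\[
N\E\|a\|_2^2\to q^2\omega,\qquad N\E\langle a,b_t\rangle\to q\omega,\qquad N\E\|b_t\|_2^2\to\omega.
\]
By Cauchy--Schwarz, $\E\|a-qb_t\|_1\to0$. Now \eqref{eq:marked} follows from \eqref{eq:b} and
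\[
F_z\leq1-\sum_y\min\{a(y),qb_t(y)\}\leq1-q\|b_t\|_1+\|a-qb_t\|_1.
\]

\emph{Step 2: all initial states.} Take $\eta,k,\mathcal W$ as in Lemma~\ref{lem:weight}, and $t=\lceil t_*+\eta k_*\rceil$. Then $q=1$ in Step 1. Fix a state $x$ and $\delta>0$. We show that, uniformly in $x$,
\begin{equation}\label{eq:all}
\PP\big(\mathcal W,\ \|P^{k+t}(x,\cdot)-uP^t\|_{\TV}>3\delta\big)=o(1/N).
\end{equation}

Given $\theta$, sample $R=D^8$ independent runs of length $k$ from $x$. Let them write the words $w_1,\ldots,w_R$ and end at $z_1,\ldots,z_R$. Call the sample \emph{separated} if each $w_i$ occurs exactly once among the strings $xw_1,\ldots,xw_R$. A second occurrence at a specified place determines $w_i$ from $x$ and the other words. So on $\mathcal W$, separation fails with conditional probability at most $R^2(D+1)D^{-20}=o(1)$.

Let $\bar F=R^{-1}\sum_iF_{z_i}$. On the event in \eqref{eq:all}, convexity gives $\E(\bar F\mid\theta)>3\delta$. By Chebyshev's inequality, for large $D$ the left side of \eqref{eq:all} is at most
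\begin{equation}\label{eq:sep}
2\,\PP(\mathcal W,\ \text{separated},\ \bar F>2\delta).
\end{equation}

Condition on a separated sample. The rows are independent, and they have the prior law outside the set $V$ of at most $Rk$ states from which the runs departed. Each $z_i$ is marked, and no state of $V$ contains $w_i$. Resample the rows on $V$ from the prior. By coupling, $F_{z_i}$ changes by at most the sum of the probabilities that runs from $z_i$ and from $u$ hit $V$ before time $t$. Lemma~\ref{lem:one} and \eqref{eq:marked} show that the conditional mean of $\bar F$ is $o(1)$, uniformly. In particular, $\mathcal A=\{\bar F\leq\delta\}$ has conditional probability at least $1/2$.

Let $\nu$ be uniform on $z_1,\ldots,z_R$. For $\theta\in\mathcal W$ put
\[
G(s)=\sum_{i<t}\big((\nu+u)P^i\big)(s).
\]
The same coupling gives, for every $\theta'$,
\[
\bar F(\theta)-\bar F(\theta')\leq\sum_sG(s)\mathbf 1\{\theta_s\neq\theta'_s\}.
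\]
For $i\geq k$, all entries of $P^i$ are at most $D^{-20}$, since the endpoint prescribes the last $k$ symbols. For $i<k$, the state at time $i$ identifies which $z_j$ was the starting point, so $\nu P^i(s)\leq1/R$. Also $uP^i(s)\leq m^{k-D}$ in this range. Thus $\|G\|_\infty\leq2t/R$ and $\|G\|_1=2t$, so that $\|G\|_2^2\leq4t^2/R$.

Talagrand's inequality~\cite{T} states that, under any product measure,
\[
\PP(\mathcal A)\,\PP\Big(\sup_{\|c\|_2\leq1}\ \inf_{\theta'\in\mathcal A}\ \sum_sc_s\mathbf 1\{\theta_s\neq\theta'_s\}\geq y\Big)\leq e^{-y^2/4}.
\]
It bounds \eqref{eq:sep} by $4\exp(-\delta^2R/(16t^2))=o(1/N)$, proving \eqref{eq:all}. A union bound over $x$, followed by averaging over $x\sim\pi$, gives in probability
\begin{equation}\label{eq:upper}
\|uP^t-\pi\|_{\TV}\to0,\qquad\max_xd_x(k+t)\to0.
\end{equation}
As $\eta$ is arbitrary, this is the upper bound in (iii).

\emph{Step 3: parts (i) and (ii).} By \eqref{eq:b}, for $t'\leq t\leq D^3$,
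\[
N\E\|b_t-b_{t'}\|_2^2=\omega_t-\omega_{t'}+o(1).
\]
Together with \eqref{eq:upper} and the monotonicity of the distance to $\pi$, this proves (i). Every set $S$ of at most $Ne^{-r}$ states then satisfies
\[
\pi(S)\leq\|\pi-b_D\|_1+\big(e^{-r}N\|b_D\|_2^2\big)^{1/2}=o_p(1).
\]
Call a path \emph{heavy} if its weight is at least $e^r/N$. At most $Ne^{-r}$ heavy paths of a given length start at $x$. So, uniformly in $x$ and $t$,
\begin{equation}\label{eq:lower}
d_x(t)\geq\PP(\text{the run of length $t$ from $x$ is heavy}\mid\theta)-o_p(1).
\end{equation}
For marked $x$ and $t$ as in (ii), the mean of this probability tends to $\Phi(-\beta)$, by Lemma~\ref{lem:one} and the central limit theorem. On the other hand, $\E(d_x(t)-\Phi(-\beta))_+\to0$ by \eqref{eq:marked} and (i). Hence $\E|d_x(t)-\Phi(-\beta)|\to0$ uniformly over marked $x$, which proves (ii).

\emph{Step 4: slow initial states.} Now let $k=\lfloor(1-\eta)k_*\rfloor$ and $t=\lfloor t_*-\eta k_*\rfloor$. At least half of the $Nm^k$ paths of length $k$ have no repeated word of length $k$ in their string. Each path meets at most $(k+1)^2m^k$ paths. We can therefore fix at least $N/(2(k+1)^2)$ disjoint paths of this kind.

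Call one of them a \emph{corridor} if each of its steps has weight at least $1-1/D$. Its weight is then $1-o(1)$. These events are independent, and each has probability at least $(c_0D^{-\kappa})^k=N^{-1+\eta+o(1)}$, for a constant $c_0>0$. So the number $Z$ of corridors satisfies $Z/\E Z\to1$ in probability.

Condition on a given path being a corridor. By Lemma~\ref{lem:one}, a run of length $t$ from its endpoint is simple and avoids its other states with probability $1-o(1)$. As $k_*\gg\sqrt D$, this run has weight at least $2e^r/N$ with probability $1-o(1)$. Thus the expected number of corridors for which the latter event has probability below $1-\delta$, given $\theta$, is $o(\E Z)$.

With probability tending to one, some corridor is not of this type. By \eqref{eq:lower}, its initial state $x$ has $d_x(k+t)\geq1-2\delta$. As $\delta$ and $\eta$ are arbitrary, the lower bound in (iii) follows.
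\end{proof}

Put $t_1=2\lceil t_*\rceil$. The largest total variation distance between two rows of $P^t$ is submultiplicative in $t$. So, with probability tending to one,
\begin{equation}\label{eq:geo}
\max_xd_x(t)\leq m^{-\lfloor t/t_1\rfloor}\quad\text{for all }t.
\end{equation}
This lets us replace $\pi$ by the law of a short run, and so find the induced prior on the entropy rate.

\begin{theorem}\label{thm:clt}
As $D\to\infty$,
\[
m^{D/2}(\bar H-h)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{(\alpha+1)\psi'(\alpha+1)-(m\alpha+1)\psi'(m\alpha+1)}{m\alpha}.
\]
\end{theorem}

\begin{proof}
The variables $\xi_s=H(\theta_s)-h$ are bounded and centred. Their variance is $\sigma_0^2=\rho^2\psi'(\alpha+1)-\psi'(m\alpha+1)$ \cite{WW,NSB}, so $\sigma^2=\omega\sigma_0^2$. Let
\[
S_n=\sqrt N\sum_sb_n(s)\xi_s,\qquad t=Dt_1.
\]
By \eqref{eq:geo}, \eqref{eq:b} and $\ell\geq2D/3$, we have $\sqrt N(\bar H-h)=S_t+o_p(1)$.

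For $n'\leq n\leq D^3$, take runs $X,X'$ of lengths $n,n'$ from $u$, both indexed from zero. Then
\[
\E S_nS_{n'}=N\,\E\big[\xi_{X_n}\xi_{X'_{n'}};\ \text{both paths simple}\big].
\]
Condition on the paths. If one endpoint does not lie on the other path, its row is unused and the conditional expectation is zero. If the endpoints agree, it is $\sigma_0^2$.

In the remaining case, $X_n=X'_j$ and $X'_{n'}=X_i$ for some $j<n'$ and $i<n$. If $n'-j<g$, the last $\ell$ symbols of $X_n$ occur inside $X_i$, which contradicts simplicity. So $X'$ hits $X$ at least $g$ steps before its end, and its last $g$ symbols are prescribed by $i$. By the argument for \eqref{eq:early}, summed over $i$, this has probability $o(1/N)$. Lemma~\ref{lem:two} now gives
\[
\E S_nS_{n'}=\omega_{n'}\sigma_0^2+o(1).
\]

Fix $n$. Then $\E(S_t-S_n)^2\to(\omega-\omega_n)\sigma_0^2$. The $N$ summands of $S_n$ are centred and $O(N^{-1/2})$. The summand at $s$ depends only on the rows from which $s$ can be reached in at most $n$ steps, so the summands have a dependency graph of bounded degree. Such a sum is asymptotically normal when its variance has a positive limit~\cite{BR}. Hence $S_n$ converges in distribution to $\mathcal N(0,\omega_n\sigma_0^2)$. Letting $n\to\infty$ completes the proof.
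\end{proof}

\noindent{\bf Remarks.} 1. The factor $\omega$ in $\sigma^2$ is the effect of the stationary distribution. The unweighted average of the row entropies has variance $\sigma_0^2/N$.

2. The delay $k_*$ is much larger than the window $\sqrt D$. So the worst-case distance does not follow the Gaussian profile around $t_*$, in contrast with~\cite{BCS1}.

\medskip
We turn to the spectrum. The bound \eqref{eq:geo} gives a spectral gap of order $1/D$ only. The next theorem shows that the gap is of order one.

\begin{theorem}\label{thm:spec}
Fix $\lambda_0\in(\rho,1)$ and $\varepsilon>0$. With probability tending to one, the following two multisets can be matched bijectively, with matched points within distance $\varepsilon$:

(a) the eigenvalues of $P$, other than $1$, of modulus greater than $\lambda_0$;

(b) the $|c|$-th roots of $\theta(c)$, over all cycles $c$ with $\theta(c)>\lambda_0^{|c|}$.

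\noindent Their size is $O_p(1)$. In particular, if $\lambda_\star$ is the largest modulus of an eigenvalue other than $1$, then
\[
\max\{\lambda_\star,\rho\}\xrightarrow{\mathcal D}\max\Big\{\rho,\ \sup_cB_c^{1/|c|}\Big\},
\]
and the limit is almost surely less than one. Here $c$ runs over the periodic orbits of the shift on $A^{\mathbb Z}$, the $B_c$ are independent, and $B_c$ is a product of $|c|$ independent ${\rm Beta}(\alpha,\kappa)$ variables.
\end{theorem}

The proof needs two lemmas. The first says that the long repeats in a word of length $O(D)$ have a short description.

A \emph{repeat} in a word $W$ is a pair $(I,p)$, with $I$ an interval and $p\neq0$, such that $W_i=W_{i+p}$ for all $i\in I$. It is \emph{long} if $|I|\geq D$, and \emph{maximal} if $I$ cannot be extended. The \emph{pattern} of $W$ is the partition of its positions generated by the relations $i\sim i+p$ of all long repeats. We use the theorem of Fine and Wilf~\cite{FW}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

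\begin{lemma}\label{lem:repeat}
For each $C$ there is a $K$ such that, for large $D$, words of length at most $CD$ have at most $D^K$ different patterns. Moreover, each such word has a set of at most $K$ positions with the following property. For every long maximal repeat $(I,p)$, the set contains the right end of $I$ or of $I+p$, and also the left end of $I$ or of $I+p$.
\end{lemma}

\begin{proof}
Cut the positions into blocks of length $b=\lfloor D/2\rfloor$, and the shifts into ranges of width $b/4$. Group the long maximal repeats $(I,p)$ by a block $B\subset I$ and the range of $p$. There are $O(C^2)$ groups, and within a group $p$ determines $I$. We keep at most five repeats for each group. If the group has one member, keep it.

Otherwise, the difference of any two shifts in the group is a period of $W_B$. By the Fine--Wilf theorem it is a multiple of the least period $d\leq b/4$ of $W_B$. Let $R\supset B$ be the maximal interval on which $W$ has period $d$. The blocks $B+p$ overlap in at least $d$ positions, so they all lie in one maximal interval $R'$ of period $d$.

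For a member $(I,p)$ we have $I\supset R\cap(R'-p)$. If the right ends of $R$ and $R'-p$ differ, then $I$ stops at the smaller one, because only one of the two copies continues the period. The same holds on the left. So $I=R\cap(R'-p)$ for all but at most two shifts.

Keep these exceptional members, one repeat $(B,p_0)$ from the group, and the two repeats expressing the periodicity of $R$ and $R'$. All shifts in the group are congruent modulo $d$, so the kept repeats imply the equalities of every member. Thus a long pair $(I,p)$ is a repeat exactly when it is implied by the kept repeats. These are described by $O(C^2)$ integers of size $O(D)$, which proves the first claim. The endpoints of the kept intervals and of their translates give the second.
\end{proof}

For an integer $L$, let $\mathcal F$ be the set of states with a period at most $L$. Its size is bounded in $D$. Let $Q$ be obtained from $P$ by making the rows on $\mathcal F$ uniform. Let $U$ be the matrix with all rows $\theta_s$ uniform, and put $Y=Q-U$.

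A matrix $\Delta$ is \emph{balanced} if it is supported on the allowed transitions, has entries in $[-1,1]$, and has zero row sums. All entries of $U^D$ equal $1/N$, so
\begin{equation}\label{eq:nil}
\Delta U^D=0,\qquad YU^D=0.
\end{equation}

\begin{lemma}\label{lem:moment}
Fix $\lambda\in(\rho,1)$, an integer $C\geq1$ and $\delta>0$. For all sufficiently large fixed $L$, there are a constant $K$ and, for large $D$, an event $\mathcal G$ of probability at least $1-\delta$ such that
\[
\E\big[(\Delta Q^{t-1})(x,y)^2;\ \mathcal G\big]\leq D^K\lambda^{2t}
\]
for all states $x,y$, all $1\leq t\leq CD$ and all deterministic balanced $\Delta$.
\end{lemma}

\begin{proof}
Put $\tau=\rho/\sqrt m\geq1/m$, so that $\E Q(e)^2\leq\tau^2$ for every transition $e$. The Dirichlet moment formula and the log-convexity of the gamma function give $\E\prod_j\theta_s(j)^{p_j}\leq\prod_j\E\theta_s(j)^{p_j}$ for $p_j\geq0$. With Jensen's inequality, it follows that for distinct transitions $e$,
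\begin{equation}\label{eq:neg}
\E\prod_e(Q(e)/\tau)^{p_e}\leq1\quad\text{whenever }0\leq p_e\leq2.
\end{equation}
The aim is to reduce all exponents to this range without losing the centring of $Y$.

\emph{Step 1: expansion.} We rewrite $\Delta Q^{t-1}$ by repeating the following operation. Suppose the last factor $\Delta$ or $Y$ is at index $i\leq t-D$, and is followed by $U^aQ^{t-i-a}$ with $a<D$. Apply
\[
Q^n=U^n+\sum_{l=1}^nQ^{l-1}YU^{n-l},\qquad n=D-a,
\]
to the first $n$ of these factors $Q$. The term $U^n$ vanishes by \eqref{eq:nil}. In each other term, the next operation places its $Y$ beyond index $i+D$.

We obtain at most $D^{2C+2}$ products $M_1\cdots M_t$, with $M_1=\Delta$ and the other factors in $\{Q,U,Y\}$. In each, the indices $1=i_1<\cdots<i_p$ of the factors $\Delta$ and $Y$ satisfy
\begin{equation}\label{eq:gaps}
p\leq2C+2,\qquad i_{n+1}-i_n\leq D,\qquad t-i_p<D,
\end{equation}
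and the factors $Q$ form at most $p$ intervals. It suffices to bound one such product. Its $(x,y)$ entry is $\sum_\gamma M(\gamma)$, where $\gamma$ runs over paths of length $t$ from $x$ to $y$ and $M(\gamma)=\prod_iM_i(\gamma_{i-1},\gamma_i)$.

\emph{Step 2: truncation.} Form a directed graph $\Gamma=\Gamma(\gamma)$ from the line $0\to1\to\cdots\to t$. Whenever two $Q$-steps use the same transition, glue them, tail to tail and head to head. Let $n_e$ be the number of steps merged into the edge $e$. Call $e$ \emph{active} if $n_e\geq2$. Set $w_e=Q(e)$ on active edges and $w_e=\tau$ on all other edges.

Let $\chi(\gamma)$ be the indicator that, for every $l$,
\begin{equation}\label{eq:good}
\prod w_e\leq\lambda^l\ \text{ on cycles of length $l$},\qquad
\prod w_e\leq D\sqrt N\lambda^l\ \text{ on self-avoiding paths of length $l$},
\end{equation}
where the cycles and paths are directed ones in $\Gamma$. This indicator depends only on rows from which $\gamma$ departs at least twice.

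A vertex of $\Gamma$ with two outgoing edges contains times $i\neq j$ such that steps $i,j$ are glued but steps $i+1,j+1$ are not. Then either one of $i,j$ ends an interval of $Q$-steps, or $i,j$ are the two right ends of a long maximal repeat. By Lemma~\ref{lem:repeat} there are boundedly many such vertices. The same holds for incoming edges. Along a directed path, $n_e$ can change only at these vertices and at those of times $0$ and $t$. So in each product in \eqref{eq:good}, the active edges form at most $K_1=K_1(C)$ intervals.

Now consider any path of $l$ steps in $A^D$, and any set of its steps that forms at most $K_1$ intervals and uses distinct transitions. Give these steps their $Q$-weights, and give the others weight $\tau$. Let $\mathcal G$ be the event that all such products are at most $D\sqrt N\lambda^l$, and at most $\lambda^l$ for closed paths.

Each product has second moment at most $\tau^{2l}$, by \eqref{eq:neg}. There are $Nm^l$ paths of length $l$, of which $m^l$ are closed. Closed paths with $l\leq L$ lie in $\mathcal F$ and satisfy the bound automatically. Therefore
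\[
\PP(\mathcal G^c)\leq\sum_{l\geq1}\big(D^{-2}+\mathbf 1\{l>L\}\big)(l+1)^{2K_1}(\rho/\lambda)^{2l}\leq\delta
\]
for large $L$ and $D$. On $\mathcal G$ every $\chi(\gamma)$ equals one, so it remains to bound
\begin{equation}\label{eq:pairs}
\sum_{\gamma,\gamma'}\E\big[M(\gamma)\chi(\gamma)M(\gamma')\chi(\gamma')\big].
\end{equation}

\emph{Step 3: counting pairs.} Suppose a $Y$-step departs from a state that occurs only once in the two paths together. Its row appears in no other factor, so the term in \eqref{eq:pairs} is zero. Consider any other pair. Join its two strings with a new separating symbol, and take the pattern of the resulting word, ignoring the separator.

Call a class of the pattern \emph{fixed} if it contains a position of an initial or final state, and \emph{free} otherwise. By \eqref{eq:gaps}, every position outside the initial and final states lies in a state from which a $Y$-step departs. That state is repeated. Hence every free class has at least two positions. If $\nu$ is the number of free classes, at most $m^\nu$ pairs have the given pattern.

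\emph{Step 4: duality.} Give an edge $e$ of $\Gamma$ the capacity $c_e=2$ if it is active and its transition is not used by $\gamma'$. Give it capacity $c_e=1$ otherwise, so that $c_e\leq n_e$. Writing ${\rm div}$ for outflow minus inflow, define
\[
\iota(f)=\sum_{a\in\Gamma}\big({\rm div}(n-f)(a)\big)_+,\qquad
\Lambda=\max_{0\leq f_e\leq c_e}\Big\{\sum_ef_e-D\,\iota(f)\Big\}.
\]
Define $\Lambda'$ symmetrically for $\gamma'$. We claim that
\begin{equation}\label{eq:dual}
\Lambda\geq0,\qquad\Lambda'\geq0,\qquad\Lambda+\Lambda'\geq2\nu.
\end{equation}

For a function $\phi$ from the vertices of $\Gamma$ to $[0,D]$, let $\phi_i$ be its value at the vertex of time $i$. For an edge $e$ from $e^-$ to $e^+$, let $I_e$ be the possibly empty real interval
\[
I_e=\big(-1-\phi(e^-),\ -\phi(e^+)\big].
\]
Since $Dy_+=\max_{0\leq\phi\leq D}\phi y$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
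\Lambda=\min_\phi\Big\{\sum_ec_e|I_e|-\phi_0+\phi_t\Big\}.
\end{equation}
Fix minimisers for both graphs.

Label a point $o\in I_e$ by the class of the position $i+\lceil o\rceil$, where $i$ is any step merged into $e$. This position is one of the $D+1$ positions of that transition, so the label does not depend on the choice of $i$. Split $\sum_ec_e|I_e|$ into a fixed part and a free part according to the labels.

Take a self-avoiding route $e_1,\ldots,e_l$ in $\Gamma$ from the vertex of time $0$ to that of time $t$. The intervals $i+I_{e_i}$ cover $(-\phi_0,l-\phi_t]$, and so they cover $(-\phi_0,-\phi_t]\subset(-D,0]$. Glued vertices carry the same word of $D$ classes. The points covering this last interval are therefore labelled by positions of the initial state. As the edges of the route are distinct, the fixed part is at least $\phi_0-\phi_t$. By \eqref{eq:minimax}, $\Lambda$ is at least the free part, and likewise for $\Lambda'$.

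Next take a free class and a number $y'\in(0,1)$. Each position $j$ of the class lies in $[1,t-D]$ in its own path. The intervals $(i-1-\phi_{i-1},i-\phi_i]$ of that path cover $(0,t-D]$. So $j-y'=i+o$ for some step $i$, merged into an edge $e$, and some $o\in I_e$. There are three cases.

If the class meets both paths, we get one pair $(e,o)$ in each graph. If it lies in one path, two of its positions may give two different pairs $(e,o)$. Otherwise they give the same pair through two different steps. Then $e$ is active, and its transition is not used by the other path, since the class would otherwise meet that path. So $c_e=2$.

In every case, the points with this label and with $\lceil o\rceil-o=y'$ have total capacity at least two. Integrating over $y'$ and summing over the free classes proves \eqref{eq:dual}.

\emph{Step 5: conclusion.} Let $f$ attain $\Lambda$, and put $|f|=\sum_ef_e$. This choice depends only on the pair of paths. By \eqref{eq:dual}, $\iota(f)\leq t/D\leq C$. The flow $n-f$ is a nonnegative combination of cycles and self-avoiding paths, in which the paths have total coefficient $\iota(f)$. So \eqref{eq:good} gives
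\[
\chi(\gamma)\prod_ew_e^{n_e-f_e}\leq\lambda^{t-|f|}(D\sqrt N)^{\iota(f)}.
\]
Each $U$-step has weight at most $\tau$, and each of the $p$ steps of type $\Delta$ or $Y$ has modulus at most $m\tau$. Since $\tau/\lambda\leq m^{-1/2}$,
\[
|M(\gamma)|\chi(\gamma)\leq m^pD^C\lambda^t\,m^{-\Lambda/2}\prod_e(Q(e)/\tau)^{p_e}.
\]
The product is over edges made of $Q$-steps, with $p_e=f_e$ on active edges and $p_e=1$ on the others.

Multiply this by the same bound for $\gamma'$. By the choice of capacities, every transition has total exponent at most two. By \eqref{eq:neg} and \eqref{eq:dual}, the term in \eqref{eq:pairs} is at most $m^{2p}D^{2C}\lambda^{2t}m^{-\nu}$ in modulus. There are at most $m^\nu$ pairs for each pattern, and polynomially many patterns by Lemma~\ref{lem:repeat}. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Choose $\rho<\lambda<\lambda_1<\lambda_2<\lambda_0$. Choose an integer $C_1$ with $m^2\lambda^{C_1}<\lambda_1^{C_1+1}$, and put $n_0=(C_1+1)D-1$. Choose $C\geq C_1$ such that $2\lambda_1^{t-1-n_0}\leq\lambda_2^t$ for all $t\geq CD$. Apply Lemma~\ref{lem:moment}, with $L$ so large that the bound in \eqref{eq:cycles} is also at most $\delta$. The statements below hold on $\mathcal G$, outside an event of probability $o(1)$.

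Let $\Delta_j$ have entry $1$ on the transitions appending $j$ and entry $-1$ on those appending $0$, for $1\leq j<m$. Each row of $Y$, and each row of $P-Q$, is a combination of the corresponding rows of the $\Delta_j$ with coefficients in $[-1,1]$.

Sum the bound of Lemma~\ref{lem:moment} over $j,x,y$ and apply Markov's inequality. In the operator norm on $\ell^\infty$, this gives
\[
\|YQ^{C_1D-1}\|\leq N^2\lambda^{C_1D}.
\]
We have $Q^D=U^D+\sum_{l<D}U^lYQ^{D-1-l}$, and $U^D$ maps every function to a constant. So, on functions modulo constants, $Q^{n_0}$ has norm at most $DN^2\lambda^{C_1D}\leq\lambda_1^{n_0}$. It follows that the only zero of $\det(I-\zeta Q)$ in $|\zeta|<1/\lambda_1$ is a simple zero at $1$. It also follows that
\[
|(\Delta_jQ^{t-1})(x,y)|\leq\lambda_2^t\qquad\text{for }t\geq CD.
\]
For $x,y\in\mathcal F$, Lemma~\ref{lem:moment} and a union bound extend this inequality to all $t\geq D/2$.

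Let a subscript $\mathcal F$ denote restriction to $\mathcal F\times\mathcal F$. The series
\[
T(\zeta)=\sum_{t\geq1}\zeta^t\big((P-Q)Q^{t-1}\big)_{\mathcal F}
\]
is analytic in $|\zeta|<1/\lambda_2$, and its terms with $t\geq D/2$ sum to $o(1)$ locally uniformly. As $P-Q$ has nonzero rows only on $\mathcal F$,
\[
\det(I-\zeta P)=\det(I-\zeta Q)\det(I-T(\zeta)).
\]
This holds for $|\zeta|<1$, and hence in the whole disc.

Consider a path of fewer than $D/2$ steps between two states of $\mathcal F$. For large $D$, the two states overlap in at least $2L$ symbols. By the Fine--Wilf theorem, the whole string has a period at most $L$. Hence $\mathcal F$ is the disjoint union of the cycles of length at most $L$, and every such path stays on one of them. Since $\|U_{\mathcal F}\|=1/m<\lambda_2$, we obtain
\[
T(\zeta)=\zeta(P_{\mathcal F}-U_{\mathcal F})(I-\zeta U_{\mathcal F})^{-1}+o(1).
\]
Therefore, locally uniformly in $|\zeta|<1/\lambda_2$,
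\[
\det(I-T(\zeta))=\prod_{|c|\leq L}\frac{1-\theta(c)\zeta^{|c|}}{1-(\zeta/m)^{|c|}}+o(1).
\]

The weights $(\theta(c))_{|c|\leq L}$ have the law of $(B_c)_{|c|\leq L}$, which is continuous and does not depend on $D$. Rouch\'e's theorem therefore gives the asserted matching with the roots from these cycles. By \eqref{eq:cycles}, longer cycles contribute no roots, except with probability $\delta$. The same estimate applies to the $B_c$. Letting $\delta\to0$ proves the matching and the $O_p(1)$ bound, and shows that the limit variable is less than one. Letting $\lambda_0\downarrow\rho$ gives the convergence in distribution.
\end{proof}

\section{Consequences for Entropy Estimation}

\noindent{\bf The Jeffreys prior. }
Table~\ref{tab} evaluates the constants for $\alpha=1/2$. For a binary source the entropy rate concentrates at $2\log2-1$ nats, and for a ternary source at $2/3$ nats. Thus, although each row has a noninformative prior, a deep complete tree carries an almost deterministic prior on $\bar H$.

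\begin{table}[!h]
\centering
\begin{tabular}{cccccc}
\toprule
$m$ & $h$ & $\sigma^2$ & $t_*/D$ & $k_*\log D/D$ & $\rho^2$\\
\midrule
2 & 0.386 & 0.112 & 1.794 & 1.386 & $3/4$\\
3 & 0.667 & 0.118 & 1.648 & 1.099 & $3/5$\\
4 & 0.886 & 0.109 & 1.564 & 0.924 & $1/2$\\
\bottomrule
\end{tabular}
\caption{The constants of Theorems 1--3 for $\alpha=1/2$.}
\label{tab}
\end{table}

\noindent{\bf The Monte Carlo step. }
Let $\widehat H_M$ be $-1/M$ times the log-weight of a run of length $M$. This is the approximation to $\bar H$ proposed in~\cite{PK}.

\begin{corollary}\label{cor:mc}
There is a constant $C=C(m,\alpha)$ such that, with prior probability tending to one,
\[
\E\big[(\widehat H_M-\bar H)^2\mid\theta,X_0=x\big]\leq CD/M\quad\text{for all $x$ and all $M\geq1$}.
\]
\end{corollary}

\begin{proof}
The error is the sum of two averages. One is an average of martingale differences whose variances are bounded in terms of $m$. The other is the average of $f(X_i)$, where $f(s)=H(\theta_s)-\bar H$. By \eqref{eq:geo}, the expectation of $f(X_i)f(X_j)$ given $\theta$ is $O(m^{-\lfloor|i-j|/t_1\rfloor})$. Summing over $i$ and $j$ gives the bound.
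\end{proof}

Suppose the data are generated by the model, with an initial context independent of $\theta$. Then a posterior draw is marginally a prior draw. So Theorem~\ref{thm:cutoff}, the matching in Theorem~\ref{thm:spec} and Corollary~\ref{cor:mc} hold for posterior draws, in joint probability and for every sequence of sample sizes.

\medskip\noindent{\bf A hyperprior. }
Following~\cite{NSB}, let $\alpha$ now be drawn from a fixed distribution on $(0,\infty)$, and write $h(\alpha)$ for $h$. Generate $n$ observations from the resulting chain, with a uniform initial context.

\begin{corollary}
If $n=o(m^{D/2})$, the posterior of $\bar H$ converges weakly, in probability, to the prior law of $h(\alpha)$. If $n\geq D^3m^{D/2}$, the mean squared error of the posterior mean of $\bar H$ tends to zero.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:clt} and bounded convergence, $\E|\bar H-h(\alpha)|\to0$. With probability at least $1-n^2/N$, no state is repeated. The marginal likelihood is then $m^{-n}$ for every $\alpha$, so the posterior of $\alpha$ equals its prior. This proves the first claim.

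For the second, fix $\alpha$. By \eqref{eq:geo}, the first $\lceil\sqrt{DN}\rceil$ states at positive multiples of the time $Dt_1$ are within $o(1)$, in total variation, of an i.i.d.\ sample from $\pi$. By Lemma~\ref{lem:weight}, $\max_s\pi(s)\to0$. So for each fixed $j$ the states can be split into $j$ sets of mass at least $1/(2j)$. By the birthday bound, each set contains a repeated state with probability tending to one.

The number of second departures therefore tends to infinity in probability. Successive second departures repeat the earlier symbol independently, with probability $\rho^2$. As $\rho^2$ is continuous and strictly decreasing in $\alpha$, this gives a bounded consistent estimator of $h(\alpha)$, and hence of $\bar H$. The posterior mean has no larger mean squared error.
\end{proof}

\section{Concluding Remarks}

A Markov source of high order drawn from the Dirichlet prior has an almost deterministic entropy rate. It forgets every initial context in the time \eqref{eq:intro}, and its modes that decay more slowly than $\rho^t$ come from a few short periodic orbits. Its entropy rate can therefore be evaluated with a number of simulation steps linear in the depth.

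Three questions are not settled here. First, Theorem~\ref{thm:spec} does not show that eigenvalues accumulate at the circle of radius $\rho$. We expect that they do, which would give the limit law of $\lambda_\star$ itself. Second, the results concern the complete tree. In an irregular context tree many states share a row, and it is open whether the mixing time is $O_p(D)$ uniformly over all trees of depth $D$. Third, the statements about posterior draws assume that the data come from the model, and versions for a fixed external source would need further arguments.

\end{document}
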